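# Optimal Residual Errors of Adaptive Optimization Schemes for Strongly Convex Objectives under a Drifting Exogenous Signal

Claude

*Autonomous unpublished manuscript*

**Abstract:** An adaptive optimization scheme minimizes an unknown function $J(\theta,x)$ from one measurement per iteration, while an exogenous signal $x$ moves by at most $\rho$ per iteration and is forecast with error at most $c$. Kosmatopoulos and Papageorgiou bounded the residual gradient of one such scheme. We determine the smallest long-run, worst-case residual of any scheme, for smooth objectives that are strongly convex in $\theta$ and for bounded signals that do not react to the scheme. The rates hold up to factors depending on the dimensions and the objective class. If $x$ has two or more entries, the optimal peak residual is $\min\{c,\rho^{1/2}\}$ and the optimal root-mean-square residual is $\min\{c,\rho^{3/5}\}$. If $x$ is scalar, these drop to $\min\{c,(c\rho)^{1/2}\}$ and $\min\{c,c^{1/4}\rho^{3/4}\}$. The scalar rates are attained by a randomized scheme that uses the measured objective as a sensor for $x$. It needs only two derivatives, but it enumerates a large family of models. For two or more entries, we also determine the optimal deterministic rates.

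**Keywords:** Adaptive Optimization, Extremum Seeking, Tracking, Exogenous Signals, Minimax Lower Bounds

## 1. INTRODUCTION

When a controller is tuned on a running plant, each trial of a parameter vector $\theta_k\in\Re^n$ returns a single number

$$J_k=J(\theta_k,x_k).\tag{1}$$

The function $J$ is fixed but unknown. The vector $x_k\in\Re^{n_x}$ collects exogenous quantities, such as demand, which cannot be held constant between trials. Kosmatopoulos and Papageorgiou [8] (see also [7]) assume that $x_k$ is bounded, that its increments are at most $\rho$, and that a forecast $\bar x_k$ with error at most $c$ is available. Their algorithm fits an approximator to past measurements and uses it to select steps of size $\alpha$.

Theorem 1 of [8] asserts descent outside, and convergence to, a residual set on which the gradient is small. Its error terms are unspecified increasing functions. If they are read as linear and the approximator is taken to be exact, the descent threshold has order $\alpha+(c+\rho)/\alpha$, which is at best $(c+\rho)^{1/2}$.

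In this paper we find how small the residual can be made by any scheme. For smooth, strongly convex objectives and bounded signals fixed in advance, the optimal long-run gradient norms have the following orders.

| | $n_x=1$ | $n_x\ge2$ |
|---|---|---|
| peak | $\min\{c,\ c^{1/2}\rho^{1/2}\}$ | $\min\{c,\ \rho^{1/2}\}$ |
| root mean square | $\min\{c,\ c^{1/4}\rho^{3/4}\}$ | $\min\{c,\ \rho^{3/5}\}$ |

The main result is the exponent $3/4$, which holds even when the scalar signal is never observed. The idea is as follows. Where $|\partial_xJ|\approx\beta$, drift corrupts a difference quotient of width $\varepsilon$ by about $\beta\rho/\varepsilon$. The same slope, however, turns $J_k$ into an accurate reading of $x_k$, once $J$ has been learned and the monotone branch containing $x_k$ is known. The signal needs about $\beta/\rho$ iterations to leave that branch. Hence the noisier the differences are, the less often anything has to be inferred from them.

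Several ingredients are known. Random signs neutralize noise that is independent of them [12], and Granichin and Amelina [6] use this to bound mean-square tracking errors. Differences of consecutive measurements of a slowly varying objective are used in [14]. Minimax regret for changing objectives with independent measurement noise is studied in [2, 9]. In particular, the lower bound of order $P^{2/5}T^{3/5}$ in [9], for path length $P$ and horizon $T$, rests on the same balance as our exponent $3/5$, and we claim no novelty for that balance. These works allow a new objective at every iteration, so they do not exploit the fixed map (1). Learning the optimizer as a function of a *measured* disturbance appears in [11]. We know of no earlier result giving the scalar rates, or the sharp joint dependence on $c$ and $\rho$.

Our scheme combines pairwise tests in the spirit of [3], the multiplicative update of [4], and dyadic time intervals as in [5]. The lower bounds use Le Cam's two-point method [13]. The additional term for deterministic schemes in Proposition 3 is the classical error of noisy numerical differentiation; see [1, 10] for related bounds.

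### 1.1 Notations

The Euclidean norm is $|\cdot|$, the entries of $v$ are $v^{(l)}$, and $e_l$ is the $l$-th unit vector. The entrywise product is $u\circ v$, and $\nabla$ is the gradient in $\theta$. We put

$$\Theta=\{|\theta|\le2\},\qquad X=\{|x|\le1\},\qquad \delta=\min\{c,\rho\}.$$

The letter $C$ denotes positive constants that depend only on $n,n_x$ and the parameters $m,\mu,\Lambda$ below. We write $a\asymp b$ if $a\le Cb$ and $b\le Ca$.

## 2. THE PROPOSED SCHEME AND ITS OPTIMALITY PROPERTIES

Fix $c,\rho\in(0,1]$, an integer $m\ge2$, and constants $0<\mu\le1/2$ and $\Lambda\ge5$. An *instance* consists of an objective and two sequences with the following properties.

**(A1)** The sequences $x_k,\bar x_k\in X$ are fixed in advance, with $|x_k-\bar x_k|\le c$ and $|x_k-x_{k-1}|\le\rho$.

**(A2)** The function $J$ is $C^m$ on $\Theta\times X$, its partial derivatives of orders $0,\dots,m$ are bounded by $\Lambda$, and $\nabla^2J\succeq\mu I$. The minimizer $\theta^*(x)$ of $J(\cdot,x)$ satisfies $|\theta^*(x)|\le1$.

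A *scheme* knows these constants. It chooses $\theta_k\in\Theta$ as a measurable function of the earlier measurements, the forecasts up to $\bar x_k$, and a private random seed. Its peak and root-mean-square residuals are

$$R_\infty=\sup\ \operatorname*{ess\,sup}\ \limsup_{k\to\infty}|\nabla J(\theta_k,x_k)|,$$

$$R_2=\sup\ \limsup_{T\to\infty}\Big(\frac1T\sum_{k<T}E|\nabla J(\theta_k,x_k)|^2\Big)^{1/2},$$

where the suprema run over all instances. Their infima over all schemes are $R_\infty^*$ and $R_2^*$.

We now describe a scheme whose target $\varepsilon$ is an entry of the table. Replacing $\rho$ by $\delta$ does not change the entries, and $\delta\le\varepsilon\le c$. The constants $\kappa,A,B,K$ are fixed in Section 3.

**[Fast signals]** If $\rho>c$, partition $X$ into finitely many cells of diameter at most $c$. Run a separate copy of the scheme for each cell, on the iterations whose forecast lies in that cell. Each copy sees a fixed signal with increments at most $3c$, and a residual bound for all copies gives the same bound for the whole scheme. In all upper bounds we may therefore assume that the increments are at most $3\delta$.

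**[Rounds and stages]** A *round* at a center $z$ first measures $J$ at $z$. Then, for each $l=1,\dots,n$, it draws an independent fair sign $u^{(l)}$ and measures $J$ at $z+u^{(l)}\varepsilon e_l$ and at $z-u^{(l)}\varepsilon e_l$, in that order. If the results are $y'$ and $y''$, it sets

$$g^{(l)}=u^{(l)}\,\frac{y'-y''}{2\varepsilon}.$$

Let $L=\lfloor\varepsilon/\delta\rfloor$. *Stage* $t$ consists of $L+1$ rounds at one center $z_t$, with $z_0=0$. It produces a gradient estimate $\gamma_t$ and sets

$$z_{t+1}=\Pi\big(z_t-\kappa\varepsilon\,\gamma_t/|\gamma_t|\big),\tag{2}$$

where $\Pi$ projects onto the unit ball and $0/0=0$. Every stage used in this paper has at most $(m+4)nL$ iterations. The signal thus travels at most $V\varepsilon$ per stage, where $V=3(m+4)n$.

**[Weight updates]** Given positive weights $w_i$, put $p_i=w_i/\sum_jw_j$. For scores $f_{ij}=-f_{ji}\in[-1/2,1/2]$, we use the update

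$$w_i\leftarrow w_i\Big(1+\sum_jp_jf_{ij}\Big).\tag{3}$$

By antisymmetry, it preserves the total weight. Scores comparing two predictions $\gamma,\gamma'$ of $g$ are built from

$$F(\gamma,\gamma')=\Big(g-\frac{\gamma+\gamma'}2\Big)\cdot(\gamma-\gamma')\ \mathbf 1\{|\gamma-\gamma'|\ge4K\varepsilon\}.$$

**[Models]** By the Arzelà–Ascoli theorem, there are finitely many functions satisfying (A2) such that every objective is within $\varepsilon^2$ of one of them, uniformly in its values and first derivatives. Call these functions *models*, and let $N$ be their number.

After the first $L$ rounds of stage $t$, each model $i$ gives a prediction $\gamma_t^i$. The scheme takes $\gamma_t=\sum_ip_i\gamma_t^i$, starting from equal weights. It then applies (3) with $f_{ij}=F(\gamma_t^i,\gamma_t^j)/(32B^2)$, using the vector $g$ of the last round.

**[Predictions for $n_x\ge2$]** If $\varepsilon=c$, a model $\tilde J$ predicts $\nabla\tilde J(z_t,\bar x)$, where $\bar x$ is the first forecast of the stage. Otherwise it predicts the first vector $g$ of the stage for the peak target, and the mean of the first $L$ vectors $g$ for the mean-square target.

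**[Predictions for $n_x=1$]** Each model $\tilde J$ runs the following procedure separately, on the common measurements.

The *levels* are $\beta=\varepsilon,2\varepsilon,4\varepsilon,\dots,\bar\beta$, where $c\le\bar\beta<2c$. For each level, divide the stages into consecutive *$\beta$-periods* of $\beta/\varepsilon$ stages. The $\bar\beta$-periods are called *epochs*. If $\bar x$ is the first forecast of an epoch, then throughout the epoch the signal lies in

$$Y=X\cap[\bar x-(V+1)\bar\beta,\ \bar x+(V+1)\bar\beta].$$

The *intervals of level $\beta$* are the nonempty sets

$$Y\cap[i\beta-(V+1)\beta,\ i\beta+(V+1)\beta],\qquad i\in\mathbb Z,$$

regarded as distinct for distinct pairs $(\beta,i)$. There are at most $C\bar\beta/\beta$ of them. For each $\beta$-period, one of them contains the signal throughout that period.

Let $y$ be the measurement at the center in the current round. For a closed interval $I\subseteq Y$, let $\hat x_I$ be the smallest minimizer of $|\tilde J(z_t,\cdot)-y|$ on $I$, and put

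$$\gamma_I=\nabla\tilde J(z_t,\hat x_I).$$

An epoch is *steep* if $|\partial_x\tilde J(z_t,\bar x)|\ge(A+2)\bar\beta$ at its start, and *flat* otherwise. In a steep epoch, the prediction for each stage is $\gamma_Y$ from its first round. In a flat epoch with the peak target, it is the first vector $g$ of the stage.

In a flat epoch with the mean-square target, the intervals of all levels compete as follows.

1. Set all interval weights to zero at the start of the epoch. At the start of each $\beta$-period, add $(\beta/\bar\beta)^3$ to the weight of every interval of level $\beta$.

2. Put $G_\beta=K(\varepsilon+\beta\delta/\varepsilon)$. An interval $I$ of level $\beta$ *fails* in a round if $|g-\gamma_I|>G_\beta$.

3. After each of the first $L$ rounds of a stage, apply (3) with the following scores. If exactly one of $I,I'$ fails, the other scores $1/2$ against it. If both fail, the score is zero. If neither fails and their levels are $\beta,\beta'$, then
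$$f_{II'}=\frac{\lambda F(\gamma_I,\gamma_{I'})}{\big(\min\{G_\beta,G_{\beta'}\}+|\gamma_I-\gamma_{I'}|\big)^2},\qquad\lambda=2^{-n-4}.\tag{4}$$

4. Let $Q$ be the smallest axis-parallel box containing these $L$ vectors $g$, and let $\Pi_Q$ project onto it. Predict the mean over the $L$ rounds of $\sum_Ip_I\Pi_Q(\gamma_I)$, using the weights held before each round.

Our first result concerns the residual set in the sense of [8].

**Theorem 1.** *Under (A1) and (A2),*

$$R_\infty^*\asymp\begin{cases}\min\{c,\ (c\rho)^{1/2}\},&n_x=1,\\ \min\{c,\ \rho^{1/2}\},&n_x\ge2.\end{cases}$$

**[Assumptions (A1), (A2)]** The case $c=1$ covers the absence of a forecast, since one may take $\bar x_k=0$. As in (1), any sensor noise counts as part of $x_k$. Unlike [8], our upper bounds require strong convexity and, for randomized schemes, a signal that does not react to the seed. The lower bounds in Theorems 1 and 2 use quadratic objectives, so additional smoothness cannot improve these rates.

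The next result concerns average performance. Under (A2), $R_2^2$ is comparable to the worst-case average excess of $J_k$ over $\min_\theta J(\theta,x_k)$.

**Theorem 2.** *Under (A1) and (A2),*

$$R_2^*\asymp\begin{cases}\min\{c,\ c^{1/4}\rho^{3/4}\},&n_x=1,\\ \min\{c,\ \rho^{3/5}\},&n_x\ge2.\end{cases}$$

**[Value of a forecast]** For $n_x\ge2$, a forecast does not improve the order of $R_2^*$ until its error falls below $\rho^{3/5}$. For a scalar signal, it helps at every scale.

The last two results show what random perturbations contribute.

**Proposition 3.** *Assume (A1), (A2) and $n_x\ge2$. For $q\in\{2,\infty\}$, the infimum of $R_q$ over deterministic schemes is comparable to $R_q^*+\delta^{1-1/m}$. The lower bound also holds for $n_x=1$.*

**Proposition 4.** *Assume (A1), (A2), $n_x\ge2$ and $c=1$. Every deterministic scheme satisfies*

$$R_2\ge\min\{1/3,\ \rho/(8R_\infty)\}.$$

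*There is a single randomized scheme with both $R_\infty\le C\rho^{1/2}$ and $R_2\le C\rho^{3/5}$.*

**[Spikes]** The algorithm of [8] was designed to avoid spikes caused by random perturbations. In the setting of Proposition 4, randomization is necessary for small spikes at optimal average performance. As $\rho\to0$, a deterministic scheme with $R_2\le C\rho^{3/5}$ has recurring gradient peaks of order at least $\rho^{2/5}$ on some instance.

**[Scope]** The results concern the long run. The number $N$ is very large, and we claim neither computational efficiency nor a short or monotone transient. The optimal deterministic rates for $n_x=1$ are not determined here.

## 3. PROOFS

### 3.1 Lower bounds in Theorems 1 and 2

We take $\bar x_k=0$ and draw the signal at random, independently of the scheme. A fixed bad signal then exists, by Fubini's theorem for $R_\infty$ and by the reverse Fatou lemma for $R_2$.

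Let $\zeta_k$ be independent copies of $(\delta/8)\zeta$, where $\zeta$ has density $\cos^2(\pi v/2)$ on $[-1,1]$. Given $0<H\le c/2$, put $M=\lceil4H/\delta\rceil$ and divide time into blocks of $3M$ iterations. In each block, $r_k$ rises linearly to $H$ in $M$ steps, stays at $H$ for $M$ steps, and falls linearly to zero in $M$ steps. Each block has an independent fair sign $\sigma$.

For $n_x\ge2$, put $\eta=b=H$ and use

$$J=\tfrac12|\theta|^2-x^{(1)}\theta^{(1)}+x^{(2)},\qquad x_k=(\sigma r_k,\zeta_k,0,\dots,0).\tag{5}$$

For $n_x=1$, put $H=c/2$, take $0<\eta\le1/2$ and $b=\eta c$, and use

$$J=\tfrac12|\theta|^2+\tfrac12(x-\eta\theta^{(1)})^2,\qquad x_k=\sigma(r_k+\zeta_k).\tag{6}$$

Both constructions satisfy (A1) and (A2). The first entry $\vartheta_k$ of the minimizer is $\sigma r_k$ in (5) and $\eta x_k/(1+\eta^2)$ in (6). In both cases:

- We have $|\vartheta_k|\le b$ always, and $\sigma\vartheta_k\ge b/4$ in the middle third of a block.
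- The gradient norm is at least the *error* $|\theta_k^{(1)}-\vartheta_k|$.
- The measurement is a known function of $k$, $\theta_k$ and $v_k=\zeta_k-\sigma s_k$. Here $s_k=r_k\theta_k^{(1)}$ in (5) and $s_k=\eta\theta_k^{(1)}$ in (6), so $|s_k|\le\eta|\theta_k^{(1)}|$.

We reveal $v_k$ to the scheme. Within a block, we condition on the seed and on all earlier blocks.

*Peak residual.* Suppose that $\eta b\le\delta/32$. Couple the runs with $\sigma=1$ and $\sigma=-1$, which choose the same points while their observations agree. If such a point has $|\theta_k^{(1)}|>2b$, its error exceeds $b$. Otherwise $|s_k|\le\delta/16$. The two densities of $v_k$ are then both at least $(8/\delta)\cos^2(3\pi/8)$ on $[-\delta/32,\delta/32]$, so the observations can be coupled to agree with probability at least an absolute constant $p_0>0$.

A common point in the middle third has error at least $b/4$ in one of the runs. Each block therefore contains such an error with conditional probability at least $p_0^M/2$. Almost surely this happens infinitely often, so $R_\infty\ge b/4$.

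The hypothesis holds with $b=\frac1{20}\min\{c,\delta^{1/2}\}$ in (5), and with $\eta=\frac1{20}(\delta/c)^{1/2}$ in (6). This gives the lower bounds of Theorem 1.

*Mean-square residual.* Suppose that

$$M\eta^2b^2\le10^{-4}\delta^2.\tag{7}$$

The *affinity* of two densities is $\int\sqrt{pp'}=1-\frac12\|\sqrt p-\sqrt{p'}\|_2^2$. The square root of the density of $\zeta_k$ has a weak derivative with squared $L^2$ norm $16\pi^2/\delta^2$. Hence the two densities of $v_k$ have affinity at least $1-32\pi^2s_k^2/\delta^2$.

Record the observations of the block, stopping just before the first measurement that would make the running sum of $(\theta_k^{(1)})^2$ exceed $12Mb^2$. The record determines whether this stop occurs, and along every record $\sum s_k^2\le12M\eta^2b^2$. Backward induction, using $(1-a)(1-a')\ge1-a-a'$, shows that the laws $P_\pm$ of the record have affinity at least

$$1-384\pi^2M\eta^2b^2/\delta^2\ge1/2.$$

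Le Cam's inequality $\int\min\{p,p'\}\ge\frac12(\int\sqrt{pp'})^2$ [13, Lemma 2.3] gives $\int\min\{dP_+,dP_-\}\ge1/8$.

If the record stops early, the total squared error in the block is at least $(\sqrt{12M}-\sqrt{3M})^2b^2=3Mb^2$ for either sign. Otherwise the record determines all points of the block. In the middle third, the error is then at least $(b/4-\sigma\theta_k^{(1)})_+$, and the squares of these two bounds sum to at least $b^2/8$.

The expected total squared error in a block is thus at least $\frac12\cdot\frac18\cdot Mb^2/8$, so $R_2^2\ge b^2/384$.

Since $M\le1+4H/\delta$, condition (7) holds with $b=\frac1{20}\min\{c,\delta^{3/5}\}$ in (5), and with $\eta=\frac1{20}(\delta/c)^{3/4}$ in (6). This gives the lower bounds of Theorem 2. ∎

### 3.2 From predictions to residuals

Fix an instance. Let $x_{[t]}$ be the first signal value of stage $t$, and put

$$\nabla_t=\nabla J(z_t,x_{[t]}),\qquad a_t=|z_t-\theta^*(x_{[t]})|,\qquad D_t=|\gamma_t-\nabla_t|.$$

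By Taylor's formula, every round of stage $t$ satisfies

$$g=\nabla_t+u\circ\xi+r,\qquad|r|\le C\varepsilon,\qquad\xi^{(l)}=\frac{J(z_t,x')-J(z_t,x'')}{2\varepsilon},\tag{8}$$

where $x',x''$ are the signal values at the two measurements for coordinate $l$. Because the signal is fixed, all vectors $\xi$ of a stage are determined at its start.

Also $|\xi|\le C\delta/\varepsilon\le C$. Thus all vectors $g$, and all predictions of all models, have norm at most a constant, which we take as $B$. We write $E'$ for expectation over the signs of the current round, given the past.

**Lemma 5.** *For a suitable constant $\kappa$ and any estimates $\gamma_t$, rule (2) gives*

$$\limsup a_t\le C(\varepsilon+\limsup D_t),\qquad\sum_{t<T}a_t^2\le\frac1\varepsilon+C\sum_{t<T}(\varepsilon^2+D_t^2).$$

*Proof.* By (A2), $\theta^*$ is Lipschitz, so it moves by at most $C_0\varepsilon$ per stage for a constant $C_0$.

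If $a_t>0$ and $D_t\le\mu a_t/2$, then $\gamma_t\cdot(z_t-\theta^*(x_{[t]}))\ge\mu a_t^2/2$ and $|\gamma_t|\le Ca_t$. The cosine of the angle between these two vectors is therefore at least a constant $\nu>0$. If also $a_t\ge\kappa\varepsilon/\nu$, then

$$|z_{t+1}-\theta^*(x_{[t]})|^2\le a_t^2-2\nu\kappa\varepsilon a_t+\kappa^2\varepsilon^2\le(a_t-\nu\kappa\varepsilon/2)^2.$$

Take $\kappa=2(C_0+1)/\nu$. Then $a_{t+1}\le a_t-\varepsilon$ whenever $a_t\ge C(\varepsilon+D_t)$, and $a_{t+1}\le a_t+C\varepsilon$ always. These two facts give the first claim. They also give, in either case,

$$a_{t+1}^3\le a_t^3-\varepsilon a_t^2+C\varepsilon(\varepsilon^2+D_t^2).$$

Summing, with $a_0\le1$, gives the second claim. ∎

By concavity of the logarithm and $\ln(1+f)\ge f-f^2$ for $f\ge-1/2$, update (3) increases $\ln w_i$ by at least

$$\sum_jp_j(f_{ij}-f_{ij}^2).\tag{9}$$

From now on, $\tilde J$ is a model within $\varepsilon^2$ of $J$, and $\tilde\gamma_t$ is its prediction. Put $\Delta_t=|\tilde\gamma_t-E'g|$, where $g$ comes from the last round of the stage. By (8), $\Delta_t\le|\tilde\gamma_t-\nabla_t|+C\varepsilon$.

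**Lemma 6.** *For every $T$,*

$$E\sum_{t<T}\big(|\gamma_t-\tilde\gamma_t|-4K\varepsilon\big)_+^2\le C\ln N+16\,E\sum_{t<T}\Delta_t^2\,\mathbf 1\{\Delta_t>K\varepsilon\}.$$

*Proof.* Put $\lambda_0=1/(32B^2)$. Let $f$ be the score of $\tilde J$ against a model whose prediction is at distance $d\le2B$ from $\tilde\gamma_t$. If $d<4K\varepsilon$, then $f=0$. Otherwise $|f|\le2\lambda_0Bd\le1/8$, so $f^2\le\lambda_0d^2/8$, and

$$E'f\ge\lambda_0(d^2/2-\Delta_td)\ge\lambda_0(3d^2/8-2\Delta_t^2).$$

If moreover $\Delta_t\le K\varepsilon$, then $2\Delta_t^2\le d^2/8$. In all cases, therefore,

$$E'(f-f^2)\ge\lambda_0\Big(\tfrac18(d-4K\varepsilon)_+^2-2\Delta_t^2\,\mathbf 1\{\Delta_t>K\varepsilon\}\Big).$$

Insert this into (9), and apply Jensen's inequality to the convex function $\gamma\mapsto(|\gamma-\tilde\gamma_t|-4K\varepsilon)_+^2$. The log-weight of $\tilde J$ starts at $-\ln N$ and never exceeds zero, so summing over $t$ proves the claim. ∎

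### 3.3 Upper bounds in Theorems 1 and 2

**Lemma 7.** *For the peak targets, $|\tilde\gamma_t-\nabla_t|\le C\varepsilon$ always, with $C$ independent of $K$. For the mean-square targets and a sufficiently large constant $K$,*

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}E|\tilde\gamma_t-\nabla_t|^2\le C\varepsilon^2.$$

*Proof.* Let $n_x\ge2$ first. If $\varepsilon=c$, the claim follows from (A1) and (A2). If $\varepsilon=\delta^{1/2}$, it follows from (8). If $\varepsilon=\delta^{3/5}$, independence of the signs bounds the mean squared error by $C(\varepsilon^2+\delta^2/(\varepsilon^2L))\le C\varepsilon^2$.

Now let $n_x=1$.

*Step 1: reading the signal from the objective.* The center moves by at most $\kappa\beta$ in a $\beta$-period. Hence there is a constant $A\ge1$ with the following property: $\partial_xJ(z_t,x)$ varies by at most $A\beta$ when $t$ ranges over a $\beta$-period and $x$ over an interval of length at most $2(V+1)\beta$.

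Suppose $I$ contains the signal value $x$ at the center measurement of a round. Then $|J(z_t,\hat x_I)-J(z_t,x)|\le2\varepsilon^2$. If $|\partial_xJ(z_t,\cdot)|\ge\varepsilon$ on $I$, it follows that $|\hat x_I-x|\le2\varepsilon$. If instead $I$ has level $\varepsilon$, then $|\hat x_I-x|\le C\varepsilon$ trivially. In either case,

$$|\gamma_I-\nabla_t|\le C\varepsilon.\tag{10}$$

Throughout a steep epoch, $|\partial_xJ|\ge(A+2)\bar\beta-\varepsilon^2-A\bar\beta\ge\varepsilon$ on $Y$, so (10) applies to $\gamma_Y$.

Throughout a flat epoch, $|\partial_xJ|\le(2A+3)\bar\beta\le5A\bar\beta$ on $Y$. Then (8) gives

$$|g-\nabla_t|\le C(\varepsilon+c\delta/\varepsilon).\tag{11}$$

This proves the claim for the peak target $\varepsilon=(c\delta)^{1/2}$. It remains to treat flat epochs when $\varepsilon^4=c\delta^3$.

*Step 2: every stage has a suitable level.* Let $s$ be the value of $|\partial_xJ(z_t,x_{[t]})|$ at the start of a $\beta$-period in a flat epoch. Call the period *regular* if $s\le7A\beta$, and either $\beta=\varepsilon$ or $s\ge2A\beta$. Regularity is determined at the start of the period.

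Every stage of a flat epoch lies in a regular period. Indeed, let $s'\le5A\bar\beta$ be the corresponding slope at that stage, and take the smallest level with $s'\le6A\beta$. Then either $\beta=\varepsilon$ or $s'>3A\beta$. The $\beta$-period containing the stage has $|s-s'|\le A\beta$, so it is regular.

For each regular period, fix an interval $I$ of its level that contains the signal throughout the period. On $I$ we have $|\partial_xJ|\le8A\beta$, and also $|\partial_xJ|\ge A\beta\ge\varepsilon$ unless $\beta=\varepsilon$. By (8) and (10), for a sufficiently large constant $K$, every round of the period satisfies

$$g=\gamma_I+u\circ\xi+r',\qquad|r'|\le K\varepsilon,\qquad|\xi|\le K\beta\delta/\varepsilon.\tag{12}$$

In particular, $I$ never fails during the period.

*Step 3: this interval gains from every large disagreement.* Put

$$\ell_\beta(d)=\min\{d,G_\beta\}^2\,\mathbf 1\{d\ge4K\varepsilon\}.$$

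Take any interval $I'$, of any level $\beta'$. Write $d=|\gamma_I-\gamma_{I'}|$, $G=\min\{G_\beta,G_{\beta'}\}$ and $f=f_{II'}$. Both predictions are determined before the signs are drawn. We claim that

$$E'(f-f^2)\ge\frac{\lambda\,\ell_\beta(d)}{32\,G_\beta^2}.\tag{13}$$

Whenever neither of two intervals fails, $g$ is within $G+d/2$ of the midpoint of their predictions. So (4) satisfies $|f|\le\lambda d/(G+d)\le\lambda$.

Suppose some sign vector makes $I'$ fail. It has probability $2^{-n}$ and gives $f=1/2$. Hence $E'(f-f^2)\ge2^{-n}/4-2\lambda=2\lambda$, which implies (13).

Suppose no sign vector makes $I'$ fail. If $d<4K\varepsilon$, both sides of (13) vanish. Otherwise (12) gives $E'F\ge d^2/2-K\varepsilon d\ge d^2/4$. Therefore

$$E'(f-f^2)\ge\Big(\frac\lambda4-\lambda^2\Big)\frac{d^2}{(G+d)^2}\ge\frac\lambda8\cdot\frac{\min\{d,G_\beta\}^2}{4G_\beta^2},$$

which is (13).

*Step 4: summing over periods and levels.* The total weight added during an epoch is at most

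$$\sum_\beta\frac{\bar\beta}\beta\cdot\frac{C\bar\beta}\beta\cdot\Big(\frac\beta{\bar\beta}\Big)^3\le C.$$

In a regular $\beta$-period, the weight of $I$ therefore starts at $(\beta/\bar\beta)^3$ or more and never exceeds $C$.

Let $Z$ be the sum of $\sum_{I'}p_{I'}\ell_\beta(|\gamma_I-\gamma_{I'}|)$ over the first $L$ rounds of all stages of the period. By (9) and (13), conditionally on the past at the start of the period,

$$EZ\le CG_\beta^2\ln(2\bar\beta/\beta).$$

An epoch contains $\bar\beta/\beta$ periods of level $\beta$, and $L\bar\beta/\varepsilon\ge\bar\beta/(2\delta)$ of the rounds just counted. Summing $Z$ over all its regular periods and dividing by this number of rounds gives an expectation of at most

$$C\sum_\beta\frac\delta\beta\Big(\varepsilon^2+\frac{\beta^2\delta^2}{\varepsilon^2}\Big)\ln\frac{2\bar\beta}\beta\ \le\ C\Big(\varepsilon\delta\ln\frac{4c}\varepsilon+\frac{c\delta^3}{\varepsilon^2}\Big)\ \le\ C\varepsilon^2.\tag{14}$$

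The first inequality uses that the levels are dyadic. The second uses $c/\varepsilon=(\varepsilon/\delta)^3$ and $\varepsilon\ge\delta$.

*Step 5: the projection.* Consider a stage in a regular $\beta$-period. By (8) and (12), the box $Q$ has diameter at most $CG_\beta$. Since $\Pi_Q$ is nonexpansive, (10) gives

$$|\Pi_Q(\gamma_{I'})-\nabla_t|^2\le C\Big(\ell_\beta(|\gamma_I-\gamma_{I'}|)+\varepsilon^2+\operatorname{dist}(\nabla_t,Q)^2\Big).\tag{15}$$

Condition on the start of the stage. With probability at least $1-2n2^{-L}$, each entry of $u\circ\xi$ is nonnegative in one of the $L$ rounds and nonpositive in one of them. In that case (8) gives $\operatorname{dist}(\nabla_t,Q)\le C\varepsilon$.

In every case, (11) bounds this distance by $CL^2\varepsilon$, because $c\delta/\varepsilon^2=(\varepsilon/\delta)^2\le4L^2$. Thus

$$E\operatorname{dist}(\nabla_t,Q)^2\le C\varepsilon^2(1+L^42^{-L})\le C\varepsilon^2.$$

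By Jensen's inequality, $|\tilde\gamma_t-\nabla_t|^2$ is at most the weighted mean of the left side of (15) over intervals and rounds. Every stage lies in a regular period, so (14) bounds the expected average of $|\tilde\gamma_t-\nabla_t|^2$ over the epoch by $C\varepsilon^2$. ∎

*Completion of the proofs.* For a peak target, Lemma 7 lets us choose $K$ so that $\Delta_t\le K\varepsilon$ always. The series on the left of Lemma 6 then converges almost surely, so $\limsup D_t\le C\varepsilon$ almost surely. For a mean-square target, Lemmas 6 and 7 bound the long-run average of $ED_t^2$ by $C\varepsilon^2$.

Lemma 5 transfers these bounds to $a_t$. Every point measured in stage $t$ has gradient norm at most $C(a_t+\varepsilon)$. Together with Section 3.1, this proves Theorems 1 and 2. ∎

### 3.4 Proof of Proposition 3

*Lower bound.* Let $\theta_k$ be the points that a deterministic scheme produces from the answers $\frac12|\theta_k|^2$ and zero forecasts. With $h=\delta^{1/m}$, define

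$$J_\pm=\tfrac12|\theta|^2\pm\tfrac\delta4\sin(\theta^{(1)}/h)+x^{(1)},\qquad x_k^\pm=\mp\tfrac\delta4\sin(\theta_k^{(1)}/h)\,e_1.$$

Both instances are admissible, and both produce exactly those answers. Their Hessians in $\theta$ lie between $\frac34I$ and $\frac54I$, and their gradients at zero have norm $h^{m-1}/4$. Their minimizers are therefore opposite vectors of norm at least $h^{m-1}/5$. Hence $R_\infty\ge R_2\ge\delta^{1-1/m}/C$. The bound $R_q\ge R_q^*$ holds by definition.

*Upper bound.* A *probe of width $h\le1$* at $z$ measures $J$ at $m$ equally spaced points of each segment $[z-he_l,z+he_l]$ and differentiates the interpolating polynomial at $z$. Drift changes each value by at most $C\delta$. By Taylor's formula, the probe estimates the gradient at its starting time with error at most

$$C(h^{m-1}+\delta/h).\tag{16}$$

We use two schemes. For the first, take $\delta^{1-1/m}\le\varepsilon\le1$ and $h=\delta/\varepsilon$. A stage consists of one probe, which supplies $\gamma_t$ in (2), followed by $L$ measurements at the center. Then $D_t\le C\varepsilon$, and Lemma 5 gives

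$$R_\infty\le C(\varepsilon+\delta/\varepsilon),\qquad R_2^2\le C(\varepsilon^2+h^2/L)\le C(\varepsilon^2+\delta^3/\varepsilon^3).$$

Taking $\varepsilon=\delta^{1/2}$ gives $R_\infty\le C\delta^{1/2}$. Taking $\varepsilon=\max\{\delta^{3/5},\delta^{1-1/m}\}$ gives $R_2\le C\varepsilon$.

The second scheme stores one parameter vector for each cell of a finite partition of $X$ into cells of diameter at most $c$. It applies the vector stored for the current forecast. If there is none, it first performs $\lceil C\ln(2/\delta)\rceil$ projected gradient steps on the unit ball, with a small constant step size and probes of width $\delta^{1/m}$, and stores the result for that cell.

During this computation the signal moves by at most $C\delta\ln(2/\delta)\le C\delta^{1-1/m}$. Exact gradient steps contract by a fixed factor, so the stored vector is within $C\delta^{1-1/m}$ of the minimizer at the start of the computation. There is at most one computation per cell, and signal values whose forecasts share a cell differ by at most $3c$. Hence $R_2\le R_\infty\le C(c+\delta^{1-1/m})$.

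The better of the two schemes gives the claim. ∎

### 3.5 Proof of Proposition 4

Run a deterministic scheme on the objective in (5), with zero signal and zero forecasts. Since $R_\infty>0$ by Theorem 1, its points satisfy $|\theta_k|\le2R_\infty$ for all $k\ge k_0$, for some $k_0$.

Put $b=\min\{1/3,\rho/(8R_\infty)\}$. Let $r_k=0$ for $k\le k_0$, and let $r_k$ then rise to $b$ in steps of at most $\rho/6$ and stay there. The signals

$$x_k^\pm=\pm r_k\,(1,\theta_k^{(1)},0,\dots,0)$$

have norm at most $3b\le1$ and increments at most $\rho/2+4bR_\infty\le\rho$. They leave every measurement unchanged. The minimizers are eventually $\pm be_1$, so $R_2\ge b$.

For the randomized scheme, put $\varepsilon=\rho^{3/5}$. A stage consists of one probe of width $\rho^{1/2}$ followed by $L$ rounds. By (16), the probe gives a ball of radius $C\rho^{1/2}$ that contains $\nabla_t$. Let $\gamma_t$ be the projection onto this ball of the mean of the $L$ vectors $g$.

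Then $D_t\le C\rho^{1/2}$ always. Projection does not increase the error, so $ED_t^2\le C\varepsilon^2$ as in Lemma 7. Lemma 5 now gives $R_\infty\le C\rho^{1/2}$ and $R_2^2\le C(\varepsilon^2+\rho/L)\le C\varepsilon^2$. ∎
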